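\documentclass[11pt,letterpaper]{article}
\usepackage[margin=24.5mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\LOCAL}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\Pch}{P^{\mathrm{ch}}}
\newcommand{\Ptg}{P^{\mathrm{tg}}}
\newcommand{\Pgh}{P^{\mathrm{gh}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Fast Defective Coloring Needs Nearly Linear Slack\\ in the Neighborhood Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every graph of maximum degree $\Delta$ has a $c$-coloring in which each node has at most $\Delta/c$ neighbors of its own color. In graphs of neighborhood independence $\theta$, distributed algorithms come within a factor $O(\theta)$ of this defect in $f(\Delta)+O(\log^* n)$ rounds. A list version of this fact is the core of the $(\Delta+1)$-coloring algorithm of Fuchs and Kuhn for such graphs. Known lower bounds for unrestricted algorithms exclude only factors below $2$.

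We show that the factor $\theta$ is optimal up to $\theta^{o(1)}$. Fix $\eps>0$ and $K\ge2$, let $\theta$ be large, let $\theta^2\le c\le\theta^K$, and let $\Delta$ be any constant that is large compared to $\theta$. Then computing a $c$-coloring with defect $\theta^{1-\eps}\Delta/c$ takes $\Omega(\log n)$ deterministic \LOCAL\ rounds, even in line graphs of hyperforests of rank at most $\theta$. Consequently, fast list defective coloring needs slack $\theta^{1-o(1)}$. For $c\le\poly(\theta)$ colors and large $\Delta$, the best defect of a fast algorithm is $\min\{\theta/c,1/\sqrt c\}\cdot\Delta$ up to a factor $c^{o(1)}$.
\end{abstract}

\section{Introduction and Related Work}

A \emph{$\delta$-defective $c$-coloring} gives each node of a graph one of $c$ colors so that no node has more than $\delta$ neighbors of its own color. With maximum degree $\Delta$, defect $\lfloor\Delta/c\rfloor$ is always possible~\cite{Lov66}. We ask how close a fast algorithm in the \LOCAL\ model~\cite{Lin92} can get, where \emph{fast} means $f(\Delta)\log^*n$ deterministic rounds for some function $f$. In general graphs, the best known defect is $O(\Delta/\sqrt c)$~\cite{BE09,Kuh09}.

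More is possible if the \emph{neighborhood independence} is small. This is the size $\theta$ of a largest independent set inside the neighborhood of a node. The line graph of a hypergraph of rank $r$ has $\theta\le r$. Barenboim and Elkin~\cite{BE11} obtain defect $O(\theta\Delta/c)$ for $\Delta\ge c$, and Fuchs and Kuhn~\cite{FK25} extend this to \emph{list defective coloring}. Here a node $v$ picks a color $x$ from a list $L_v$ and tolerates $d_v(x)$ neighbors of that color. The instance has \emph{slack} $S$ if $\sum_{x\in L_v}(d_v(x)+1)>S\deg(v)$ for all $v$. Theorem~2.4 of~\cite{FK25} yields a fast algorithm for slack $16\theta$. It is the one step of their $(\Delta+1)$-coloring algorithm that uses the neighborhood independence. To generate this much slack, each level of their recursion splits the graph into $O(\theta^2)$ parts and colors them one after another.

It was open whether any dependence on $\theta$ is needed. For line graphs of graphs, two colors can be had at a loss of only $1+o(1)$~\cite{BBKO22a}. Fuchs and Kuhn~\cite{FK25} show that this fails from rank $3$ on, again for two colors. In general graphs, $\Omega(\log n)$ rounds are needed for defect $\Delta-2$ with two colors~\cite{BHL19}, for defect $(\Delta-3)/2$ with three colors~\cite{BBKOS24}, and whenever $c(\delta+1)\le\Delta$~\cite{BBKO22b}. None of these results excludes slack $2$. A bound of $(1-o(1))\Delta/\sqrt c$ is known for a restricted class of two-sweep algorithms~\cite{FK26}. The recent lower bound for proper $O(\Delta)$-coloring~\cite{BBd26} limits the function $f$, but concerns a problem that does have fast algorithms.

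We prove that almost the whole factor $\theta$ is necessary. An edge coloring of a hypergraph is a coloring of its line graph, which is also the communication graph and has $n$ nodes.

\begin{theorem}\label{thm:main}
Fix $0<\eps<1$ and $K\ge2$. Let $r$ be sufficiently large, let $r^2\le c\le r^K$, and let $d\ge2^r$. Every deterministic \LOCAL\ algorithm that computes a $c$-edge-coloring with defect at most
$r^{1-\eps}\cdot rd/c$
in hyperforests of rank at most $r$ and degree at most $d$ needs $\Omega(\log n)$ rounds. The hidden constant depends on $K$, $r$ and $d$.
\end{theorem}

\begin{corollary}\label{cor:list}
For every $\eps>0$, all sufficiently large $\theta$, and every constant $\Delta\ge\theta2^\theta$, list defective coloring with slack $\theta^{1-\eps}$ needs $\Omega(\log n)$ deterministic rounds in graphs of neighborhood independence at most $\theta$ and degree at most $\Delta$. This holds even if all lists equal $\{1,\dots,\theta^2\}$.
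\end{corollary}

\begin{corollary}\label{cor:trade}
Fix $\eps>0$ and $K\ge2$. Let $c$ be sufficiently large, let $\theta\ge c^{1/K}$, and let $\Delta$ be a constant that is sufficiently large compared to $c$. In graphs of neighborhood independence at most $\theta$ and degree at most $\Delta$, a $c$-coloring with defect
$c^{-\eps}\min\{\theta/c,1/\sqrt c\}\cdot\Delta$
needs $\Omega(\log n)$ deterministic rounds.
\end{corollary}

By Corollary~\ref{cor:list}, the factor $16\theta$ of~\cite{FK25} cannot be replaced by $\theta^{1-\eps}$, whatever function of $\Delta$ one pays in time. Corollary~\ref{cor:trade} matches the better of the two known algorithms up to $c^{o(1)}$. In particular, $\theta^{2-o(1)}$ parts are needed to reduce the degree by a factor $\theta$. The case $\theta\ge\sqrt c$ shows that for large $\Delta$, defect $\delta$ needs $(\Delta/\delta)^{2-o(1)}$ colors in general graphs. This answers the closing question of~\cite{FK25} up to the $o(1)$ in the exponent. We do not prove a lower bound for $(\Delta+1)$-coloring itself.

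Several ideas in the proof come from elsewhere. Playing strategies for different subtrees against each other goes back to Marks~\cite{Mar16} and entered the \LOCAL\ model in~\cite{BCG22}. Our last step is a classical analogue of Kitaev's product bound for coin flipping (see~\cite{ABDR04}). We bound the influence of single players by the chain rule for information, as in~\cite{Raz98}, and we compress distributions by sampling, as in~\cite{LY94}.

\subsection{Organization of the paper}
Section~\ref{sec:overview} constructs the hard distribution and states three main lemmas. Sections~\ref{sec:influence}, \ref{sec:transfer} and~\ref{sec:levels} prove one of them each. Section~\ref{sec:levels} also derives the theorem and its corollaries.

\section{Technical Overview}\label{sec:overview}

We reveal random identifiers layer by layer, so that the output distribution of an edge is a martingale. At each vertex, a few edges are \emph{targets} and the others are \emph{chasers}. We bias the identifiers around each chaser towards the colors that the targets currently favor. For two independent copies of one process, the advantages that they can gain in following each other multiply to about $c$. So one of the two advantages is at least about $\sqrt c\ge r$.

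The algorithm has two defenses. First, it sees the bias and might react by letting the targets decide last. We show that an edge cannot react in this way at $r$ vertices at once, as long as the advantage is below $r^{1-o(1)}$. Second, if the advantage exceeds $r$, then a vertex can afford to forbid the colors of its targets. We therefore start with many targets, where the advantage is small, and reduce their number gradually. The advantage must then pass through a range in which neither defense works.

\subsection{Parameters}
We view a $T$-round algorithm as a map from radius-$T$ balls with identifiers in $[n]$ to colors. If Theorem~\ref{thm:main} fails, then for arbitrarily large $r$ there are $c,d,n$ and a correct $T$-round algorithm with
\begin{equation}\label{eq:T}
(rd)^{2T+4}(9rc)^{d(T+1)}\le n/c .
\end{equation}
Asymptotic notation refers to $r\to\infty$. Constants may depend on $\eps$ and $K$, but never on $d$, $n$ or $T$. We write $\poly$ for $r^{O(1)}$ and $\polylog$ for $\log^{O(1)}r$. Put
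\[
S=r^{1-\eps},\qquad \lambda=\lceil r^{\eps/100}\rceil,\qquad\text{so that}\quad S\le r/\lambda^{50}.
\]
Let $\ell_*=O(1)$ be the least integer with $\lambda^{\ell_*}>rc$, and let $r_0=\lfloor r/(2\ell_*)\rfloor=\Omega(r)$. A \emph{type} is a pair $(\ell,i)$ with \emph{level} $0\le\ell<\ell_*$ and index $i\in[r_0]$. For a fixed level, a quantity is \emph{negligible} if its average over $i$ is $O(\log^{-\alpha}r)$ for every constant $\alpha$.

\subsection{Targets and Chasers}
Consider the following infinite hypertree. For every type, each edge contains two vertices of that type, its \emph{target port} and its \emph{chaser port}. A vertex of level $\ell$ is the target port of $\nu=\lambda^\ell$ edges (its targets) and the chaser port of $d-\nu$ edges (its chasers). Edges carry labels from $[n]$. Let $x_e$ be the output of edge $e$, with $x_e=1$ if a label repeats within distance $T$ of $e$.

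\emph{Layer} $s$ of $e$ consists of the edges at distance $s$ from $e$. A \emph{rule} specifies, for each port $q$ and each $1\le s\le T+1$, a distribution for the labels in the part of layer $s$ behind $q$, as a function of the labels in the earlier layers. Rules must be invariant under the automorphisms that preserve types and roles. The \emph{honest process} of $e$ draws the label of $e$ uniformly. It then draws the layers by the rule, port by port in a fixed order. Each draw is a \emph{move}, and each move but the first belongs to a port.

The \emph{forecast} $m\in\mathbb R^c$ of $e$ equals $(1-1/r)\mathbf e_{x_e}+\mathbf 1/(rc)$ after layer $T$. At earlier times it is the expectation of this vector when the remaining moves follow the rule. Its initial value $m_0$ is the same for all edges.

For a port $q$, the \emph{shadow forecast} $m^q$ ignores the moves of $q$. Fix a continuous $\chi:\mathbb R\to[0,1]$ that is $1$ on $[1/2,2]$ and $0$ outside $[1/3,3]$. The vector $m^q$ starts at $m_0$ and is unchanged by moves of $q$. Any other move sets
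\begin{equation}\label{eq:shadow}
m^q_{\rm new}(y)=m^q(y)+\chi(\rho)\rho\,\big(m_{\rm new}(y)-m(y)\big),\qquad \rho=m^q(y)/m(y).
\end{equation}
The new value equals $(1-\chi(\rho))m^q(y)+\chi(\rho)\rho\,m_{\rm new}(y)$, so all entries stay in $[1/(3rc),3]$. If the other moves follow the rule, then $m^q$ is a martingale however the moves of $q$ are chosen.

Now fix a vertex $v$ with targets $A_1,\dots,A_\nu$. The \emph{side} of an edge $e\ni v$ consists of $e$ and everything behind its other ports. The \emph{vertex process} has rounds $s=0,\dots,T$. In round $s$, first the targets and then the chasers draw layer $s$ of their sides by the rule. The part of layer $s$ of $e$ behind $v$ was drawn in round $s-1$, so the forecasts of $e$ are defined throughout. Write $\tilde m^e$ for the shadow forecast of $e$ with respect to $v$, and put
\[
W(y)=\frac1\nu\sum_{j=1}^\nu\frac{\tilde m^{A_j}(y)}{m_0(y)} .
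\]
Let $B$ be a chaser and $M=\tilde m^B$. A superscript $(s)$ denotes the value after round $s$, and $(-1)$ the initial value. Consider the factors
\[
\frac{\ip{W^{(s)}}{M^{(s)}}}{\ip{W^{(s)}}{M^{(s-1)}}}
\qquad\text{and}\qquad
\frac{\ip{W^{(s)}}{M^{(s-1)}}}{\ip{W^{(s-1)}}{M^{(s-1)}}}.
\]
We \emph{tilt} $B$ by multiplying the law of its draw in each round by the first factor. We \emph{tilt the targets towards} $B$ by multiplying the joint law of their draws by the second. Both factors have conditional mean $1$ and lie in $[1/(9rc),9rc]$. We use three laws for the vertex process:
\begin{itemize}
\item Under $P$, all chasers except $B$ are tilted.
\item Under $\Pch$, all chasers are tilted.
\item Under $\Ptg$, all chasers except $B$ are tilted, and the targets are tilted towards $B$.
\end{itemize}

\begin{lemma}\label{lem:fix}
There is a rule with full support such that, for every type, the labels around a target under $\Pch$ and the labels around $B$ under $\Ptg$ are distributed as in the honest process. For this rule and every level, the average over $i$ of $\Pch(x_B=x_{A_1})$ is $O(S/c)$.
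\end{lemma}
\begin{proof}
Given a rule, define a new one as follows. For a port $v$ of $e$ and a layer $s$, take the law of the draws of the other edges at $v$ in round $s-1$, conditioned on the earlier rounds and on the draw of $e$ in round $s-1$. Use $\Pch$ if $e$ is a target of $v$, and $\Ptg$ with $B=e$ otherwise. We condition exactly on the layers of $e$ before layer $s$. The new distribution is a product of at most $d$ tilting factors and of old distributions for layer $s-1$ (uniform ones if $s=1$). So we obtain a continuous map from the compact convex set of rules to itself, and Brouwer's theorem gives a fixed point. For this rule, the laws compared in the first claim are products of the same conditional distributions.

Induction on $s$ shows that every move in layer $s$ has full support. It also shows that a given new label takes a given value, or equals another given new label, with probability at most $(9rc)^{ds}/n$. By~\eqref{eq:T}, the labels within distance $T+1$ of $e$ in its honest process are distinct with probability at least $1-1/c$. In that case this ball, padded with isolated edges, is a legal input. So $e$ has at most $2Srd/c$ neighbors of its own color in expectation. Each target port of $e$ contributes at least $(d/2)\Pch(x_B=x_{A_1})$ to this expectation, and $r_0=\Omega(r)$.
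\end{proof}

\subsection{The Gain of a Chaser}
Fix the rule of Lemma~\ref{lem:fix}. We reveal each move in small \emph{steps}. Encode the move in binary and reveal its bits in turn. The conditional probability $z$ that the current bit is $1$ moves by $\pm\min\{\zeta,z,1-z\}$ with fair signs until it reaches $0$ or $1$, which happens almost surely. Extend $m$ to steps by conditional expectation, and $m^q$ by~\eqref{eq:shadow} with $\rho$ fixed at the start of the move. For small $\zeta$, each step changes every entry by a factor $1\pm1/(10r)$.

In the vertex process, an edge runs through the steps of all its ports in their order. The steps of $v$ are sampled conditionally on the known move, and they change neither $W$ nor $M$. We index steps by $t$ and write $\infty$ for the end.

\begin{definition}[Pair]
A \emph{pair} consists of positive vector martingales $W$ and $M$ with $W_0=\mathbf 1$ and $M_0=m_0$, where $W$ moves only in \emph{target steps} and $M$ only in \emph{chaser steps}. These are disjoint, predictable sets of steps. Let $\Phi=\ip WM$. Let $Z$ and $Z'$ be the products of the ratios $\Phi_t/\Phi_{t-1}$ over the chaser steps and the target steps so far, so that $\Phi=ZZ'$. Put $R(y)=W(y)/Z'$. The law $Q$ of a run together with a \emph{marked color} $y^*$ has density $W_\infty(y^*)M_\infty(y^*)$.
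\end{definition}

We repeatedly use that a product of nonnegative (super)martingales that move in disjoint steps is a (super)martingale. Under $Q$, the color $y^*$ has law $m_0$ and posterior $\pi(y)=W(y)M(y)/\Phi$. Moreover $1/\Phi$, $1/Z$ and $1/Z'$ are $Q$-martingales, and given $y^*$ so are $1/R(y^*)$ and $Z/M(y^*)$. Doob's inequality therefore gives:
\begin{itemize}
\item[(D)] After a given stopping time, each of $\Phi$, $Z$, $Z'$, $R(y^*)$ and $M(y^*)/Z$ drops by a factor $b$ with $Q$-probability at most $1/b$.
\end{itemize}
We need three pairs. In each of them, $\Phi$ lies between $1/\poly$ and $\poly$.
\begin{itemize}
\item The \emph{real pair} of a type is $(W,\tilde m^B)$ under $P$. Its target and chaser steps are the steps on the sides of the targets and of $B$.
\item The \emph{ghost pair} of a type takes $W$ from $\Pch$, while $M$ is the forecast $m$ of an independent honest process, the \emph{ghost}. Layer $s$ of the ghost is drawn after round $s$. We call this law $\Pgh$.
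\item The \emph{ideal pair} is $(m^A/m_0,m)$ for the forecasts of two independent honest processes, where $A$ goes first in every layer. It does not depend on the type.
\end{itemize}
An event holds \emph{typically} if it fails with negligible $Q$-probability. A \emph{weight} is a function $u:[c]\to[1,\infty)$. A pair \emph{has $u$-gain at most $G$} if typically $u(y^*)\sup_tR_t(y^*)\le G$. We use the weights $1$ and $u_0=\max\{1,c\,m_0\}$.

\subsection{The Three Main Lemmas}
The first lemma says that a correct algorithm leaves a gap in the possible gains.

\begin{lemma}\label{lem:gap}
If the real pair of level $\ell$ has $1$-gain at most $r/\lambda^4$, then it has $u_0$-gain at most $S\lambda^3$.
\end{lemma}

The second says that the algorithm cannot change a gain below $r^{1-o(1)}$ by reacting to the bias.

\begin{lemma}\label{lem:transfer}
Let $u$ be a weight and $1\le G\le r/\lambda^{12}$. If the real or the ghost pair of level $\ell$ has $u$-gain at most $G$, then the other one has $u$-gain at most $G\lambda^6$.
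\end{lemma}

The third links the levels. In the ideal pair, let $\tau(b)$ be the first time with $\Phi\ge b$, or the end if there is none. Put $\Gamma_\ell=Z_\infty/Z_{\tau(\lambda^\ell)}$.

\begin{lemma}\label{lem:levels}
Let $u$ be a weight and $\ell'\in\{\ell,\ell+1\}$. If typically $u(y^*)\Gamma_{\ell'}\le G$, then the ghost pair of level $\ell$ has $u$-gain at most $G\lambda^{10}$. If that pair has $u$-gain at most $G$, then typically $u(y^*)\Gamma_{\ell'}\le G\lambda^{10}$.
\end{lemma}

\section{The Influence of a Single Port}\label{sec:influence}

\begin{lemma}\label{lem:inf}
Let $X$ take finitely many values. Let $(\mathcal G_t)$ be a filtration whose steps have predictable owners, with a bounded number of changes of owner. Let $\Lambda^q_t$ be the product of the ratios $\Pr(X=x\mid\mathcal G_{t'})/\Pr(X=x\mid\mathcal G_{t'-1})$ over the steps $t'\le t$ owned by $q$, evaluated at $x=X$. For $0<\eta\le1$,
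\[
\sum_q\Pr\big(\sup_t|\ln\Lambda^q_t|>\eta\big)\le 3H(X\mid\mathcal G_0)/\eta^2,
\]
where $H$ is the entropy in nats.
\end{lemma}
\begin{proof}
Given $X$, the process $1/\Lambda^q$ is a nonnegative supermartingale. Let $\tau$ be the first time with $|\ln\Lambda^q|>\eta$, or the end. Then $\E[1/\Lambda^q_\tau]\le1$, and Jensen's inequality gives $\E\ln\Lambda^q_\tau\le\E\ln\Lambda^q_\infty$. The function $\ln z+1/z-1$ is nonnegative, and it is at least $\eta^2/3$ when $|\ln z|>\eta$. So the probability for $q$ is at most $3\eta^{-2}\E\ln\Lambda^q_\infty$. The product of all the $\Lambda^q_\infty$ telescopes, whence $\sum_q\E\ln\Lambda^q_\infty\le H(X\mid\mathcal G_0)$.
\end{proof}

Consider the product of $m_t(y)/m_{t-1}(y)$ over the steps of a port $q$. We call $y$ \emph{$q$-bad} from the first step at which this product leaves $[e^{-1/\lambda},e^{1/\lambda}]$. Up to and including that step, the product equals $m(y)/m^q(y)$. In the honest process, draw a color $\xi$ from the final forecast, and let $\beta_q$ be the probability that $\xi$ is $q$-bad. Lemma~\ref{lem:inf} with $X=\xi$ gives the first of the bounds
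\begin{equation}\label{eq:bad}
\sum_q\beta_q\le3\lambda^2\ln c,\qquad\quad \E\|m^q_\infty-m_\infty\|_1\le2(1/\lambda+\beta_q).
\end{equation}
For the second, both vectors have expected mass $1$, so the left side equals $2\E\sum_y(m_\infty(y)-m^q_\infty(y))_+$. Since $1/(rc)\le m(y)\le1$, Doob's inequality also gives, for every stopping time $\tau$ of the honest process,
\begin{equation}\label{eq:sup}
\E\big[\sup\nolimits_{t\ge\tau}m_t(y)\,\big|\,\text{past at }\tau\big]=O(\log r)\cdot m_\tau(y).
\end{equation}

Next we use that $d$ is large. A single chaser hardly affects the targets.

\begin{lemma}\label{lem:dec}
Let $w$ be a function, with at most $2^{\poly}$ values, of the trajectories of the $\tilde m^{A_j}$ and the outputs of the targets. There is an event $\mathcal E$ with $P(\mathcal E)\ge1-r^{-\omega(1)}$ such that
\[
\E_P[X_\infty;\ \mathcal E,\ w=w']\le(1+1/r)\,\Pch(w=w')\,X_0
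\]
for every value $w'$ and every nonnegative $P$-supermartingale $X$ that is determined by the steps of $B$ and moves only in chaser steps.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:inf} to $w$ under $\Pch$, with the edges at $v$ as owners. For some place in the order of the chasers, $\Lambda_\infty>1+1/r$ has probability at most $\poly/d$. The chasers are exchangeable and draw independently within a round, so we may put $B$ in that place. Let $\mathcal E=\{\Lambda^B_\infty\le1+1/r\}$. We have $dP/d\Pch=1/Z_\infty\le\poly\cdot Z'_\infty$ and $\E_PZ'_\infty=1$. Splitting at $Z'_\infty=\sqrt d$ shows that $\mathcal E$ fails with $P$-probability at most $\poly/\sqrt d$.

Let $X'$ start at $\Pch(w=w')$. In every step not owned by $B$, multiply it by the ratio of the new and old $\Pch$-posteriors of $w'$, with $0/0=0$. These steps have the same conditional laws under $P$ and $\Pch$, so $XX'$ is a $P$-supermartingale. If $w=w'$, then $X'_\infty=1/\Lambda^B_\infty$. The claim follows.
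\end{proof}

In the real pair, \emph{bad} means $v$-bad for $B$. Since $d\Ptg/dP=Z'_\infty$, an event $F$ that is known at a stopping time $\tau$ satisfies
\begin{equation}\label{eq:change}
Q(F)=\E_{\Ptg}[Z_\tau;F],\qquad Q(F,\ y^*=y)=\E_{\Ptg}[R_\tau(y)M_\tau(y);F].
\end{equation}
Under $\Ptg$ the edge $B$ is honest. Apply the second identity at the time when $y$ turns bad, and sum over $y$. This gives
\begin{equation}\label{eq:turn}
Q\big(y^*\text{ turns bad while }R(y^*)\le r/\lambda^4\big)\le2\beta_v\,r/\lambda^4,
\end{equation}
which is negligible by~\eqref{eq:bad}.

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
By~\eqref{eq:turn}, $y^*$ is typically not bad. The colors other than $x_B$ that are not bad have final $M$-mass at most $2/r$. So by~\eqref{eq:change} and the hypothesis, typically $y^*=x_B$. Then $M_\infty(y^*)\ge1/4$, and $Z_\infty\ge R_\infty(y^*)M_\infty(y^*)\ge R_\infty(y^*)/4$.

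Draw an index $j^*$ with probability proportional to $\tilde m^{A_j}_\infty(y^*)$. Let $W^-(y)$ be the part of $W_\infty(y)$ that comes from targets with $x_{A_j}\ne y$. Let $w$ be $W^-$ rounded up to multiples of $1/r$. Lemma~\ref{lem:dec} with $X=M(y)$ gives
\[
Q(y^*\ne x_{A_{j^*}})=\E_P\ip{W^-}{M_\infty}\le2\,\E_{\Pch}\sum_{y\ne x_{A_1}}\tilde m^{A_1}_\infty(y)+O(1/r).
\]
This is negligible by~\eqref{eq:bad}. Since shadow forecasts are at most $3$,
\[
\Pch(x_B=x_{A_1})=\frac1\nu\sum_j\E_P[Z_\infty;x_B=x_{A_j}]\ge\frac19\,\E_Q\big[m_0(y^*)Z_\infty;\ y^*=x_B=x_{A_{j^*}}\big].
\]
By Lemma~\ref{lem:fix} and Markov's inequality, typically $c\,m_0(y^*)R_\infty(y^*)\le S\lambda$. Since $y^*$ has law $m_0$, typically $c\,m_0(y^*)\ge1/\lambda$. Hence typically $u_0(y^*)R_\infty(y^*)\le S\lambda^2$. Finally apply (D) at the first time when $u_0(y^*)R(y^*)>S\lambda^3$.
\end{proof}

\section{Replacing the Chaser by an Independent Copy}\label{sec:transfer}

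We prove Lemma~\ref{lem:transfer} with a procedure, the \emph{reader}, that estimates the gain from a sample of the chaser's forecast. By Lemma~\ref{lem:inf}, a typical port biases a sample of size $k$ with probability about $k/r$. Passing to $Q$ multiplies this probability by $Z$. The reader therefore shrinks its sample as $Z$ grows, and keeps $kZ$ close to $G$.

Fix $\ell$ and a constant $\alpha\ge2$, and let $\eta=\log^{-\alpha}r$. Probability bounds in this section are averaged over $i$. In both pairs, $m$ is the forecast of the chaser ($B$ or the ghost). In the ghost pair no color is bad. Let $L=O(1)$ satisfy $\lambda^L\ge r^3c^2$, and put $k_h=G\lambda^{7-h}$.

\subparagraph{Rounded updates.}
We keep a power $\bar m(y)$ of $e^\eta$, initially the one nearest to $m_0(y)$ on the logarithmic scale. Whenever $|\ln(m(y)/\bar m(y))|\ge\eta$, we reset it to the nearest power. This is an \emph{$m$-update} of $y$. Define $\bar W$ and \emph{$W$-updates} in the same way, with $1/r$ in place of $\eta$. Updates that fall due in one step are executed one at a time, in the order of the colors. A color gets at most $J=\lceil\eta^{-2}\log^3r\rceil$ $m$-updates and at most $r^3$ $W$-updates. A further one is not executed and is called an \emph{overflow}.

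In the honest process, each update lowers $\ln m(y)$ by $\Omega(\eta^2)$ in expectation. So given any past, the expected number of future updates of $y$ is $O(\eta^{-2}\log r)$. Repeated use of Markov's inequality shows that an overflow has probability $r^{-\omega(1)}$, and likewise for $W$. Overflows are negligible under $Q$ as well, because $\Phi\le\poly$ and, by (D), typically $Z_\infty=\Phi_\infty/Z'_\infty\le\poly$.

Since $T$ is not bounded in terms of $r$, we also coarsen time. Let $f(s)$ be the expected number of $W$-updates in rounds up to $s$ under $\Pch$, summed over $i$. Round $s$, layer $s$ and their updates get the \emph{stamp} $\lfloor Nf(s)\rfloor$, where $N=\poly$ is chosen later. A stamp is \emph{ambiguous} if it has a $W$-update outside its first round. Under $\Pch$, each stamp is ambiguous with probability at most $1/N$. Let $w$ consist of the sequence of $W$-updates with their stamps and the set of ambiguous stamps. It has $2^{\poly}$ values.

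If the $j$-th $m$-update has stamp $\sigma$, it gets the \emph{position} $\sigma cJ+j$. Positions lie in $[N']$ for some power of two $N'=\poly$. The \emph{record} of an $m$-update consists of its color, its old and new value, and the positions of the earlier $m$-updates of that color. A position is \emph{settled} once an update with at least that position has occurred, or all rounds with at most its stamp are over. Records and positions do not depend on $i$.

\subparagraph{The reader.}
Let the $U_y$, $y\in[c]$, be uniform in $[0,1]$, independent of each other and of the run, and known from the start. The reader keeps counters $g=h=0$, a set $\Y=[c]$, and numbers $\hat Z=1$ and $\hat K=0$. It uses the estimates
\[
\hat m(y)=\max\{\bar m(y),1/k_h\}\cdot\mathbf 1[U_y\le k_h\bar m(y)],\qquad \hat\Phi=\sum_{y\in\Y}\bar W(y)\hat m(y).
\]
It goes through the updates as they occur. It \emph{ignores} an $m$-update of $y$ unless $y\in\Y$ and $\hat m(y)\neq0$ before or after the update. At every other $m$-update, it multiplies $\hat Z$ by the ratio of the new and old $\hat\Phi$. At the start, and after each update that it does not ignore, it does the following.
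\begin{enumerate}
\item If $\hat\Phi\ge\lambda^{g+1}$, increase $g$ by one.
\item If $\hat Z\ge\lambda^{h+1}$, remove the \emph{stale} colors from $\Y$ and increase $h$ by one. A color is stale if it has had no $m$-update since $h$ got its present value.
\item Call $y\in\Y$ \emph{heavy} if $u(y)\bar W(y)>G\lambda^{3+g-h}$. Add to $\hat K$ the fraction of $\hat\Phi$ that comes from heavy colors. If $\hat K\ge\eta^3$, halt with answer \textsc{high}. Otherwise remove the heavy colors from $\Y$.
\end{enumerate}
The reader \emph{aborts} as soon as $\hat\Phi<\lambda^{g-1}$, $\hat Z<\lambda^{h-1}$ or $\max\{g,h\}>L$. If it reaches the end of the run, it answers \textsc{low}. A \emph{moment} is a step, an update, or a single operation of the reader. At every moment,
\begin{equation}\label{eq:grain}
\bar W(y)/k_h\le2\lambda^{g-3}\qquad\text{for all }y\in\Y .
\end{equation}
So one update changes $\hat\Phi$ and $\hat Z$ by a factor of at most $2$. Also $\hat\Phi\le\poly$, with a bound that does not depend on $N$.

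\subparagraph{Schedules and errors.}
The times at which $h$ grows depend on the port. We need a description of what the reader sees whose entropy is small even when it is summed over all choices of these times. For a position $p$ whose largest power-of-two divisor is $2^j$, let $I(p)=(p-2^j,p+2^j)$. Each position lies in $O(\log r)$ of these windows. Each nonempty interval of positions contains a $p$ whose window covers it, namely the one with the largest $j$.

A \emph{schedule} is a sequence $\p=(p_1<\dots<p_a)$ of positions with $0\le a\le L$. It defines a \emph{stream} $D^\p$ as follows. For a position $z$, let $a(z)$ be the number of $p_j<z$. The stream \emph{shows} the record of an update of $y$ at position $z$ if
\begin{itemize}
\item $U_y\le2k_{a(z)}\bar m(y)$ after the update, and
\item for each $j\le a(z)$, the color $y$ has an $m$-update at a position in $I(p_j)\cap[1,z]$.
\end{itemize}
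All other entries of the stream are blank.

A \emph{block of order $a$} is the restriction $X$ of $D^\p$ to a dyadic interval to the right of all entries of $\p$, where $\p$ has length $a$. Apply Lemma~\ref{lem:inf} to $X$ in the honest process of $B$, with $U$ and the part of $D^\p$ before the interval added to the filtration. The block is \emph{biased} if $\Lambda^v_\infty>e^{\eta^2}$. Whether it is biased is known once its interval is settled, since all later ratios are $1$.

An overflow is an \emph{error} in both pairs. In the real pair, it is also an error if, for the current value of $h$,
\begin{itemize}
\item[(E1)] some settled block of order at least $h-1$ is biased, or
\item[(E2)] some bad color has $U_y\le2k_hm(y)$.
\end{itemize}

\begin{lemma}\label{lem:err}
For each $h\le L+1$, the $Q$-probability that {\rm(E1)} or {\rm(E2)} holds at a time with $Z\le\lambda^{h+2}$ is negligible.
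\end{lemma}
\begin{proof}
By~\eqref{eq:sup}, the honest process has $O(Jk_a\log r)$ updates with $U_y\le2k_a\bar m(y)$ in expectation. Each is shown to the right of at most $O(J\log r)^a$ schedules of length $a$. A record has $O(J\log r)$ bits, so an entry that is shown with probability $\gamma$ has entropy $O(\gamma J\log r)+r^{-\omega(1)}$. Each position lies in $O(\log r)$ dyadic intervals. Hence the entropies of all blocks of order $a$ sum to $k_a\polylog$.

The blocks do not depend on $i$. By Lemma~\ref{lem:inf}, (E1) ever holds with $\Ptg$-probability at most $k_h\lambda\polylog/r$. By~\eqref{eq:sup} and~\eqref{eq:bad}, (E2) ever holds with $\Ptg$-probability $O(k_h\beta_v\log r)\le k_h\lambda^2\polylog/r$. By~\eqref{eq:change}, the $Q$-probability in question is at most $\lambda^{h+2}k_h\lambda^2\polylog/r\le\polylog/\lambda$.
\end{proof}

\subparagraph{Accuracy of the reader.}
Let $\Y^\circ$ consist of the colors in $\Y$ that are not bad. Before an error, only these contribute to $\hat\Phi$. Put $\Phi^\circ=\sum_{y\in\Y^\circ}W(y)\bar m(y)$. Let $\pi^\circ(y)=W(y)\bar m(y)/\Phi^\circ$ on $\Y^\circ$, and $\pi^\circ(y)=0$ elsewhere. Let $Z^\circ$ be the product of the ratios of $\Phi^\circ$ over all $m$-updates so far, and let $V$ be the sum of $\pi^\circ(y)$ over these updates, where $y$ is the updated color. Let $K^\circ$ be the sum of $\pi^\circ(y)$ over the colors found heavy so far, each taken at the moment when it was found heavy.

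\begin{lemma}\label{lem:sample}
Fix a run of either pair. With probability $1-r^{-\omega(1)}$ over $U$, at all moments of the reader before the first error,
\[
|\hat\Phi-\Phi^\circ|\le\lambda^{-1/3}\max\{\Phi^\circ,\lambda^{g-1}\},\quad
\Big|\ln\frac{\hat Z}{Z^\circ}\Big|\le\lambda^{-1/3}(1+V),\quad
|\hat K-K^\circ|\le\lambda^{-1/3}(1+K^\circ).
\]
\end{lemma}
\begin{proof}
Fix the updates at which $g$ and $h$ grow. There are $\poly$ choices. Given the choice, $\Y^\circ$ does not depend on $U$, and $\bar\Phi=\sum_{y\in\Y^\circ}\bar W(y)\bar m(y)=(1\pm O(1/r))\Phi^\circ$ changes at only $\poly$ moments. We take a union bound over all choices and all these moments.

The sum $\sum_{y\in\Y^\circ}\bar W(y)\hat m(y)$ has mean $\bar\Phi$. Its terms are independent, and by~\eqref{eq:grain} each is constant or at most $2\lambda^{g-3}$. By Bernstein's inequality, it deviates by more than $\lambda^{-1/2}\max\{\bar\Phi,\lambda^{g-1}\}$ with probability $e^{-\Omega(\lambda)}$. This gives the first bound. It also shows that $\bar\Phi\ge\lambda^{g-1}/2$ before an abort, which we assume from now on.

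Consider an $m$-update of $y\in\Y^\circ$. Let $\gamma$ and $\hat\gamma$ be the changes of $\bar W(y)\bar m(y)$ and $\bar W(y)\hat m(y)$, divided by the old $\bar\Phi$. Then $\E\hat\gamma=\gamma$ and $\E|\hat\gamma|=O(\pi^\circ(y))$. Either $\hat\gamma=\gamma=O(\eta)$ for all $U$, or both are $O(\lambda^{-2})$. So $\ln\hat Z$ changes by
\[
\ln(1+\hat\gamma\bar\Phi/\hat\Phi)=\ln(1+\gamma)+(\hat\gamma-\gamma)\pm O(\lambda^{-1/2})(|\hat\gamma|+|\gamma|),
\]
whereas $\ln Z^\circ$ changes by $\ln(1+\gamma)\pm O(|\gamma|/r)$. Group the sums of $\hat\gamma-\gamma$ and of $|\hat\gamma|-\E|\hat\gamma|$ by color. This gives independent centered terms of size $O(J\lambda^{-2})$ with total variance $O(J\lambda^{-2}V)$. Both sums are therefore at most $\lambda^{-1/2}(1+V)$ in absolute value, except with probability $e^{-\Omega(\lambda/J)}$. This gives the second bound. The third follows in the same way from the terms $\bar W(y)\hat m(y)/\bar\Phi$, one for each heavy color.
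\end{proof}

\begin{lemma}\label{lem:acc}
In either pair, the following holds with $Q$-probability $1-O(\eta)$. The reader halts with an answer before any error, and then $\hat\Phi=(1\pm O(\eta))\Phi$. If the answer is \textsc{low}, then $u(y^*)\sup_tR_t(y^*)\le G\lambda^6$. If the pair has $u$-gain at most $G$, then the answer is \textsc{low}.
\end{lemma}
\begin{proof}
Let $\sigma$ be the first moment at which the reader halts or aborts, an error occurs, $\pi(\Y^\circ)<1-\eta^2$, or $\hat Z/Z\notin[1/2,2]$. Before $\sigma$ we have $\Phi^\circ=(1\pm O(\eta))\Phi$, and $\pi^\circ=(1\pm O(\eta))\pi$ on $\Y^\circ$.

Discard the event that Lemma~\ref{lem:sample} fails. Then $\hat\Phi=(1\pm O(\eta))\Phi$ before $\sigma$. Up to and including $\sigma$, the quantities $\Phi/\lambda^g$ and $Z/\lambda^h$ thus lie between $\Omega(1/\lambda)$ and $O(\lambda)$. Since $R=WZ/\Phi$, this yields
\begin{equation}\label{eq:heavy}
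u(y)R(y)=O(G\lambda^5)\ \text{ for }y\in\Y,\qquad\quad u(y)R(y)>G\ \text{ for heavy }y,
\end{equation}
where the first bound applies once the initial execution of step~3 is complete. By Lemma~\ref{lem:err}, an error at $\sigma$ is negligible.

We claim that $Q(y^*\notin\Y^\circ_\sigma)=O(\eta^3)$. There are three ways for $y^*$ to leave $\Y^\circ$.
\begin{itemize}
\item It turns bad. This is negligible by~\eqref{eq:heavy} and~\eqref{eq:turn}.
\item It is stale. Since $h$ got its present value, $M(y^*)$ has then changed by a factor $O(1)$, while $Z$ has grown by a factor $\Omega(\lambda)$. This is negligible by (D).
\item It is removed as heavy. The probability is the expected sum of $\pi(y)$ over the colors so removed. It is $O(\eta^3)$, because removals happen only while $\hat K<\eta^3$.
\end{itemize}
The probability in the claim equals $\E_Q[1-\pi_\sigma(\Y^\circ_\sigma)]$. It also equals the expected sum of $\pi(y)$ over the colors that leave $\Y^\circ$, each taken when it leaves. By Markov's inequality, both quantities are at most $\eta^2$ with probability $1-O(\eta)$. In that case, an abort at $\sigma$ requires that $\Phi$ or $Z$ has dropped by a factor $\Omega(\lambda)$ since its counter got its present value, or that $Z'\le1/\lambda$. This is negligible by (D).

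It remains to control $\hat Z/Z$. In a target step up to $\sigma$, the ratio of $\Phi^\circ$ is $1+\delta_t$ times the ratio of $\Phi$, where
\[
\delta_t=\sum_y\big(\pi^\circ_{t-1}(y)-\pi_{t-1}(y)\big)\Big(\frac{\pi_t(y)}{\pi_{t-1}(y)}-1\Big).
\]
The $\delta_t$ are martingale differences under $Q$. Before $\sigma$ we have $\sum_y(\pi^\circ(y)-\pi(y))^2/\pi(y)=O(\eta^2)$. Steps are small, so the Cauchy--Schwarz inequality gives $\delta_t^2=O(\eta^2)\,\mathrm{KL}(\pi_t\|\pi_{t-1})$. These divergences sum to at most $\ln c$ in expectation. Hence $\E_Q\sum_t\delta_t^2=O(\eta^2\log r)=O(\eta)$. By the inequalities of Doob and Markov, all partial products of the $1+\delta_t$ lie in $[0.9,1.1]$ with probability $1-O(\eta)$.

Now $\Phi^\circ$ changes only in target steps, at $m$-updates, and when colors leave $\Y^\circ$. The last kind contributes a factor $1-O(\eta^2)$ in total. Comparing $\Phi^\circ$ with $\Phi=ZZ'$ gives $Z^\circ/Z\in[0.8,1.2]$. Also $\E_QV_\sigma=O(J)$, because $y^*$ has at most $J$ $m$-updates. So typically $V_\sigma\le\lambda^{1/4}$, and Lemma~\ref{lem:sample} gives $\hat Z/Z\in[1/2,2]$ at $\sigma$.

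Thus with probability $1-O(\eta)$, the reader answers at $\sigma$, no other stopping condition holds, and $y^*\in\Y$. The claim about \textsc{low} follows from~\eqref{eq:heavy}. If the answer is \textsc{high}, then $K^\circ\ge\eta^3/2$. By~\eqref{eq:heavy}, the sum of $\pi(y)$ over the colors that are found heavy while $u(y)R(y)>G$ is then $\Omega(\eta^3)$. The expectation of this sum is at most $Q(u(y^*)\sup_tR_t(y^*)>G)$. Markov's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
A prefix $D$ of a stream $D^\p$ splits into $O(\log r)$ blocks, where the stretch $(p_a,p_{a+1}]$ uses blocks of order $a$ (with $p_0=0$). The posterior of $D$ is the product of the conditional posteriors of its blocks. So if no block is biased, the quantity $\Lambda^v_\infty$ for $D$ given $U$ is at most $1+\eta$.

Fix $U$ and a value $D'$. Let $X$ start at the honest probability of $D=D'$, and in chaser steps multiply it by the ratio of the honest posteriors of $D'$. This is a $P$-supermartingale, and it ends at $1/\Lambda^v_\infty$ if $D=D'$. Lemma~\ref{lem:dec} gives
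\begin{equation}\label{eq:dom}
P(\mathcal E,\ w=w',\ D=D',\ \text{no block of $D$ is biased})\le(1+2\eta)\,\Pgh(w=w',\ D=D').
\end{equation}

Call the reader \emph{confused} if it meets an $m$-update with an ambiguous stamp and does not ignore it. The \emph{offline} reader works like the reader, but it handles the $W$-updates of each stamp before the $m$-updates of that stamp. If the reader is never confused, then both give the same answer and the same final $\hat\Phi$. Indeed, their orders differ only in ambiguous stamps, and there both ignore all $m$-updates.

Define the \emph{horizon} $z_*$ of a moment of the offline reader. It is $0$ at the start, the current position at an $m$-update, the last position of all smaller stamps at a $W$-update, and $N'$ at the end. Let $b_j$ be the position at which $h$ became $j$, and put $b_0=0$ and $b_{h+1}=z_*$. In each nonempty interval $(b_j,b_{j+1}]$ with $j\ge1$, let $p_j$ be the position with the largest power-of-two divisor. This defines the \emph{schedule} $\p$ of the moment. The same definitions apply to the reader itself, up to the update that first confuses it. They have two properties.
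\begin{itemize}
\item[(a)] An $m$-update at $z\in(b_j,b_{j+1}]$ that is not ignored is shown in $D^\p$. Indeed, $a(z)\le j$, the color has an update in every earlier interval because it lies in $\Y$, and $z\in I(p_j)$ if $j\ge1$.
\item[(b)] If there has been no error, then no block of the prefix of $D^\p$ up to $z_*$ is biased. Indeed, its blocks of order $a$ were settled while $h\le a+1$.
\end{itemize}
The records that are not ignored determine the nonzero terms of $\hat\Phi$, and a record tells whether its color has ever been stale. By (a) and induction along the run, the following is therefore a function of $U$, $w$ and the prefix of $D^\p$ up to $z_*$: the final $\hat\Phi$ of the offline reader, times the indicator that it gives a specified answer with schedule $\p$ and horizon $z_*$.

Next we bound the probability of confusion. Under $\Pgh$ it is at most $cJ/N$, by independence. Suppose that in the real pair the reader is first confused at position $z_*$ with schedule $\p$, before any error. By (a), (b) and~\eqref{eq:dom}, this happens together with $\mathcal E$ with probability at most $2/N$ times the honest probability that $D^\p$ shows position $z_*$. An update is shown for at most $\polylog$ schedules that end at or before its position. The sum over $\p$ and $z_*$ is thus at most $c\polylog/N$. Choose $N=\poly$ so that both bounds remain below $1/r$ after multiplication by the largest possible values of $\Phi$ and $\hat\Phi$.

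Fix an answer $o$, and evaluate $\Phi$ and $\hat\Phi$ when the reader halts. By Lemma~\ref{lem:acc}, and then by (b) and~\eqref{eq:dom} summed over all $\p$ and $z_*$,
\begin{align*}
Q^{\rm real}(o)&\le O(\eta)+(1+O(\eta))\,\E_P[\hat\Phi;\ \text{answer $o$, no error, not confused}]\\
&\le O(\eta)+(1+O(\eta))\,\E_{\Pgh}[\text{offline }\hat\Phi;\ \text{offline answer }o].
\end{align*}
In the last expectation, confusion, overflow and failure of Lemma~\ref{lem:sample} contribute $O(1/r)$. On all other runs with an answer we have $\hat\Phi\ge\lambda^{g-1}$, and hence $\hat\Phi\le(1+O(\eta))\Phi^\circ\le(1+O(\eta))\Phi$. So $Q^{\rm real}(o)\le Q^{\rm ghost}(o)+O(\eta)$ for both answers. The reader answers with probability $1-O(\eta)$, so the probabilities of \textsc{low} in the two pairs differ by $O(\eta)$.

If one pair has $u$-gain at most $G$, then by Lemma~\ref{lem:acc} the answer is \textsc{low} with probability $1-O(\eta)$ in that pair, and hence in the other. There, $u(y^*)\sup_tR_t(y^*)\le G\lambda^6$ with probability $1-O(\eta)$. Since $\alpha$ was arbitrary, the lemma follows.
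\end{proof}

\section{Analysis of the Levels and Proof of the Main Theorem}\label{sec:levels}

The next proof shows that, up to $\lambda^{O(1)}$, a ghost gains nothing until its overlap with one target reaches $\nu$. From then on, that target alone determines the gain.

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
In the ghost pair, $y^*$ and the run of the ghost have the same joint $Q$-law as $\xi$ and an honest run. So $y^*$ is the output of the ghost with probability at least $1-1/r$. Typically, then, $m_\infty(y^*)$ and $\pi_\infty(y^*)$ lie in $[1/2,1]$, and $R_\infty(y^*)=Z_\infty\pi_\infty(y^*)/m_\infty(y^*)$ is within a factor $2$ of $Z_\infty$.

Let $\Phi^j$, $Z^j$, $Z'^j$ and $Q_j$ belong to the pair $(\tilde m^{A_j}/m_0,m)$. Then $\Phi$ is the average of the $\Phi^j$, and $Q$ is the average of the $Q_j$. Fix $j$ and work under $Q_j$. The run of the ghost has its honest law, so $m^{\max}=\sup_tm_t$ has expected mass $O(\log r)$ by~\eqref{eq:sup}. Given the whole run of the ghost, the density of $Q_j$ moves only in steps of $A_j$. Hence $\frac1\nu\sum_{j'\ne j}\ip{\tilde m^{A_{j'}}/m_0}{m^{\max}}$ is a martingale that starts below $\|m^{\max}\|_1$. By Doob's inequality, typically $\Phi\le\lambda+\Phi^j/\nu$ at all times.

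Let $\tau$ be the first time with $\Phi^j\ge\nu$, or the end. Typically $\Phi_\tau\le2\lambda$, and (D) for $Z$ and $Z'$ gives $1/\lambda\le Z_\tau\le2\lambda^2$. The quotients $Z/Z^j$ and $Z'/Z'^j$ are $Q_j$-martingales, so typically neither grows by more than a factor $\lambda$ after $\tau$. Their product is $\Phi/\Phi^j\ge1/\nu$, which drops by a factor of at most $2\lambda$ after $\tau$. So $Z/Z^j$ changes by a factor in $[1/(2\lambda^2),\lambda]$. Thus $Z_\infty$ is typically within a factor $2\lambda^3$ of $Z^j_\infty/Z^j_\tau$.

By Lemma~\ref{lem:fix}, we may realize $\tilde m^{A_j}$ as a shadow forecast of the edge $A$ of the ideal pair. From now on, $\Phi$, $Z$, $Z'$ and $Q$ refer to the ideal pair. By~\eqref{eq:bad}, the laws $Q_j$ and $Q$ of the run and $y^*$ have negligible total variation distance. Hence the $Q$-martingale $\Phi^j/\Phi$ typically stays in $[1/2,2]$. Its factors $Z^j/Z$ and $Z'^j/Z'$ are $Q$-martingales. As before, $Z^j_\infty/Z^j_\tau$ is therefore typically within a factor $4\lambda$ of $Z_\infty/Z_\tau$.

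Both $\tau$ and $\tau(\lambda^{\ell'})$ typically lie between $\tau(\nu/2)$ and $\tau(\lambda\nu)$. In this interval, $\Phi$ is at most $4\lambda$ times its value at $\tau(\nu/2)$. By (D), $Z$ typically stays between $1/\lambda$ and $4\lambda^2$ times its value there. So $Z_\infty/Z_\tau$ is within a factor $4\lambda^3$ of $\Gamma_{\ell'}$.

Altogether, a typical upper bound on one of $u(y^*)R_\infty(y^*)$ in the ghost pair and $u(y^*)\Gamma_{\ell'}$ in the ideal pair passes to the other at the cost of a factor $64\lambda^7$. By (D), passing from $R_\infty$ to $\sup_tR_t$ costs another factor $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the ideal pair we have $\Phi\le rc<\lambda^{\ell_*}$, so $\Gamma_{\ell_*}=1$. Suppose that typically $\Gamma_{\ell+1}\le S\lambda^{19}$ for some level $\ell$. By Lemmas~\ref{lem:levels} and~\ref{lem:transfer}, the ghost pair of level $\ell$ has $1$-gain at most $S\lambda^{29}$, and the real pair has $1$-gain at most $S\lambda^{35}\le r/\lambda^4$. By Lemma~\ref{lem:gap}, the real pair has $u_0$-gain at most $S\lambda^3$. Going back through Lemmas~\ref{lem:transfer} and~\ref{lem:levels}, typically $u_0(y^*)\Gamma_\ell\le S\lambda^{19}$. Since $u_0\ge1$, we can continue with the next lower level. After $\ell_*=O(1)$ levels, we find that in the ideal pair, typically
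\[
u_0(y^*)Z_\infty=u_0(y^*)\Gamma_0\le S\lambda^{19}.
\]

Let $Z''=\prod_s\ip{W^{(s-1)}}{M^{(s)}}/\ip{W^{(s-1)}}{M^{(s-1)}}$. Exchanging the two honest processes preserves $Q$ and turns $Z'_\infty$ into $Z''$. Moreover $\E_Q[Z''/Z_\infty]=\E[Z''Z'_\infty]=1$, where the second expectation is over the two independent honest processes. So typically $Z''\le\lambda Z_\infty$, and by symmetry typically $u_0(y^*)Z'_\infty\le S\lambda^{20}$.

Finally, $y^*$ is typically the output of both edges, and then $\Phi_\infty\ge1/(4m_0(y^*))$. Since $u_0^2\ge c\,m_0$, with positive probability
\[
c/4\le u_0(y^*)^2\,Z_\infty Z'_\infty\le S^2\lambda^{39}<r^2/4 .
\]
This contradicts $c\ge r^2$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:list} and~\ref{cor:trade}]
We may assume $\eps<1$. The line graphs in Theorem~\ref{thm:main} have neighborhood independence at most $r$ and degree at most $rd$. In both cases, let $d=\lfloor\Delta/r\rfloor$.

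For Corollary~\ref{cor:list}, take $r=\theta$, $c=\theta^2$, $L_v=[c]$ and $d_v(x)=\lfloor\theta^{1-\eps}\deg(v)/c\rfloor$. This instance has slack $\theta^{1-\eps}$, and every solution has defect at most $r^{1-\eps}rd/c$.

For Corollary~\ref{cor:trade}, take $r=\min\{\theta,\lfloor\sqrt c\rfloor\}$. Then $r^2\le c\le r^{K+1}$ and
$r^{1-\eps}rd/c\ge\frac14c^{-\eps/2}\min\{\theta/c,1/\sqrt c\}\,\Delta$. For large $c$, this exceeds the stated defect.
\end{proof}

\section{Conclusions}
Fast list defective coloring needs slack $\theta^{1-o(1)}$, so the reduction of Fuchs and Kuhn is optimal in its dependence on $\theta$ up to a factor $\theta^{o(1)}$. Three questions remain. Can the factor $\theta^{o(1)}$ be removed? Is the loss as large when the number of colors is superpolynomial in $\theta$? What is the best slack for a small fixed rank, such as $3$, and many colors? Our proof needs each port to carry only a small part of the information about a color, so the last question seems to require a different method.

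\end{document}
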